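# Bounded Average Constraint Violations without Invariance: Convex Certificates and Converse Theorems under Symmetric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers linear time-invariant (LTI) systems with origin-symmetric convex state, input and disturbance sets. The average rate of state-constraint violations must be at most $\alpha\le 1/3$ for every disturbance sequence. Disturbance-adaptive model predictive control guarantees this under an invariance assumption that would allow violations to be avoided altogether. We replace that assumption by a convex storage function, which can tolerate disturbances larger by an arbitrary factor, and prove that it is nearly necessary. For zonotopic disturbance sets, if some stable LTI controller meets the bound, then the storage function exists once the disturbance is reduced by a factor $4+O(\alpha)$, in every dimension. No factor below $2$ suffices. The key fact is that, in such a loop, a bound on the frequency of violations forces a bound on their mean size. For general symmetric disturbance sets in dimension $n$, the worst-case factor has order $\log n$. For zonotopic sets and arbitrary causal controllers that keep the state within $R$ times the constraint set, it has order $\sqrt R$, provided $R\le\alpha^{-1+\epsilon}$ for a fixed $\epsilon>0$.

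## 1. Introduction

Many applications of model predictive control (MPC) tolerate constraint violations during a prescribed fraction of the time. Unlike a chance constraint, such a specification is meaningful for each individual disturbance sequence, so it can be enforced without a probabilistic model.

Several schemes enforce it by feeding back the observed violations. Korda et al. (2012, 2014) combine this feedback with invariant sets, and Oldewurtel et al. (2013) adapt the constraint tightening. Fleming and Cannon (2017) bound violation counts and convex losses over finite windows. The disturbance-adaptive MPC (DAD-MPC) of Shi and Jones (2025) uses an update of the type introduced by Gibbs and Candès (2021), and guarantees the bound for all disturbance sequences in a known set.

The guarantee of DAD-MPC requires a robust controlled invariant (RCI) subset of the state constraints. It therefore applies only when zero violations are achievable: the violation allowance lowers the cost, but does not enlarge the class of tolerable disturbances. Shi et al. (2026) assume instead a backup controller that already meets the average bound. This leaves open when such a controller exists, and whether convex methods can find one.

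The difficulty is that counting violations is not convex. The standard remedy replaces the indicator by a hinge loss, which gives the conditional value-at-risk approximation (Rockafellar and Uryasev, 2000; Nemirovski and Shapiro, 2006). For a fixed distribution this can be arbitrarily conservative, because a rare large violation counts once but carries a large loss. The approximation is exact for certain moment-based ambiguity sets (Zymler et al., 2013), and asymptotically exact for large sums with given marginals and arbitrary dependence (Puccetti and Rüschendorf, 2014). Those results concern one random vector whose distribution can be rearranged freely. In a dynamical system, successive states share their disturbances, and a bad event may take a long time to prepare. To our knowledge, no dimension-free converse is known in this setting.

This paper proves such converses for symmetric constraints and $\alpha\le1/3$. The contributions are as follows.

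- A convex storage function replaces the RCI set in DAD-MPC and preserves recursive feasibility and the violation bounds. The gain in tolerable disturbance can be arbitrarily large.
- Against stable LTI controllers, the certificate loses at most a factor $4+O(\alpha)$ for zonotopic disturbance sets, and $O(\log n)$ for general symmetric sets.
- Against all causal controllers with excursions bounded by $R\le\alpha^{-1+\epsilon}$, it loses at most $O_\epsilon(\sqrt R)$ for zonotopic sets. Examples show that all three orders are exact for this class of certificates.
- For LTI loops and small $\alpha$, the hinge approximation also loses only a constant under unbounded stationary disturbances described by regular marginal quantile bounds.

The proofs combine independent copies of a bad disturbance by a majority vote. The vote stays in the disturbance set and retains a fraction of order $m^{-1/2}$ of each of $m$ copies. Rare large violations then produce frequent moderate ones. Amplification by random translates and signs goes back to Stein (1961). The storage function itself follows Willems (1972) and the theory of energy games (Bouyer et al., 2008); the new results are the converses.

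**Notation:** $(a)_+=\max\{a,0\}$, and $|\cdot|_p$ is the $p$-norm. The symbols $\varepsilon,\varepsilon_i$ denote independent fair signs. For odd $m$, $\operatorname{Maj}$ is the entrywise majority of $m$ sign vectors, and $c_m$ is the probability that $m-1$ fair signs sum to zero. For $a=\pm1$,
$$\mathbb E\operatorname{Maj}(a,\varepsilon_2,\dots,\varepsilon_m)=c_ma,\qquad c_3=\tfrac12,\qquad c_m\ge(2m)^{-1/2}.\tag{1}$$
The last bound follows from $c_m=\prod_{i=1}^{(m-1)/2}\frac{2i-1}{2i}$ and $(\frac{2i-1}{2i})^2\ge\frac{4i-3}{4i+1}$.

## 2. Problem Statement

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t\in\mathcal U,\quad w_t\in\rho\mathbb W,\tag{2}$$
with measured state $x_t\in\mathbb R^n$, state constraint $\mathcal X$, and disturbance scale $\rho>0$.

**Assumption 1.** The sets $\mathcal U,\mathbb W,\mathcal X$ are nonempty, closed, convex and symmetric about the origin. The sets $\mathcal U$ and $\mathbb W$ are bounded, and $\mathcal X$ contains the origin in its interior.

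Assumption 1 is in force throughout. We write $\|\cdot\|$ for the seminorm whose unit ball is $\mathcal X$. The set $\mathbb W$ is a *zonotope* if $\mathbb W=M[-1,1]^d$ for some $d$ and some matrix $M$. The example of Shi and Jones (2025) satisfies Assumption 1 with a zonotope after a shift of the origin.

Let $v_t=1$ if $x_t\notin\mathcal X$ and $v_t=0$ otherwise, and fix $\alpha\in(0,1/3]$. The asymptotic violation bound is
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tv_t\le\alpha,\tag{3}$$
and the robust violation bound is
$$\frac1T\sum_{t=1}^Tv_t\le\alpha\quad\text{for all }T\ge1.\tag{4}$$
Each must hold for every disturbance sequence in $\rho\mathbb W$.

A *controller* is any family of maps $(w_0,\dots,w_{t-1})\mapsto u_t\in\mathcal U$. This includes nonlinear, time-varying and adaptive state feedback. A *stable LTI controller* is one for which, from $x_0=0$,
$$u_t=\sum_{i=1}^tK_iw_{t-i},\qquad x_t=\sum_{i=1}^tG_iw_{t-i},\tag{5}$$
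with absolutely summable matrices $G_i$.

We compare design methods by the disturbance they tolerate. Each of the following margins is the supremum of the scales $\rho$ with the stated property.

- $\rho_{\rm inv}$: the set $\mathcal X$ contains a nonempty RCI set. DAD-MPC requires this property.
- $\rho_{\rm lin}$: some stable LTI controller guarantees (3).
- $\rho_R$, for $R\ge1$: some controller, from some $x_0$, guarantees (3) and $x_t\in R\mathcal X$ for all $t\ge1$.

## 3. Convex Certificates for Average Violation Bounds

Section 3.1 introduces the certificate and the resulting controller. Section 3.2 proves the converse theorems, and Section 3.3 treats unbounded disturbances.

### 3.1 Storage-based control policy

For $\tau\in[0,1)$, define the hinge loss
$$\ell_\tau(x)=\frac{(\|x\|-\tau)_+}{1-\tau}.$$
Let $\ell_1$ be $0$ on $\mathcal X$ and $+\infty$ elsewhere. In all cases $\ell_\tau$ is a convex function of $\|x\|$, and $\ell_\tau(x)\ge\|x\|>1$ outside $\mathcal X$. In particular, $v_t\le\ell_\tau(x_t)$.

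A *storage function* is a convex, lower semicontinuous $S:\mathbb R^n\to[0,\infty]$ with $S(0)=0$ such that, for some $\tau\in[0,1]$ and all $x$,
$$\min_{u\in\mathcal U}\ \sup_{w\in\rho\mathbb W}(S+\ell_\tau)(Ax+Bu+w)\le S(x)+\alpha.\tag{6}$$
Let $\rho_{\rm cvx}$ be the supremum of the scales that admit a storage function. The admissible input set for a budget $b$ is
$$\mathbb U(x,b)=\{u\in\mathcal U:\ (S+\ell_\tau)(Ax+Bu+w)\le b+\alpha\ \ \forall w\in\rho\mathbb W\}.$$
It is convex and compact.

**Algorithm 1.** *Input:* a storage function $S$ and a finite $b_0\ge S(x_0)$.

1. At $t>0$, set $b_t=b_{t-1}+\alpha-v_t$.
2. Apply any $u_t\in\mathbb U(x_t,b_t)$, for example by imposing this constraint on the first input of a soft-constrained MPC.
3. Set $t\leftarrow t+1$ and repeat.

Step 1 is the DAD-MPC update, with $b_t=(\alpha_t-\alpha_{\rm low})/\eta$ in the notation of Shi and Jones. Only the admissible input set has changed.

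**Theorem 1.** *Under Algorithm 1:*

*I. The set $\mathbb U(x_t,b_t)$ is nonempty for all $t$.*

*II. $\sum_{t=1}^Tv_t\le\alpha T+b_0$ for all $T$. Thus (3) holds, and (4) holds if $b_0=0$, which is allowed when $x_0=0$.*

*Moreover, $\rho_{\rm cvx}\ge\rho_{\rm inv}$.*

*Proof.* If $S(x_t)\le b_t$, then $\mathbb U(x_t,b_t)\ne\emptyset$ by (6), and
$$S(x_{t+1})\le b_t+\alpha-\ell_\tau(x_{t+1})\le b_{t+1}.$$
Induction gives I and $b_T\ge0$, which is II.

If $\mathcal C\subseteq\mathcal X$ is RCI, so is the closed convex hull of $\mathcal C\cup(-\mathcal C)$, by linearity, symmetry and compactness of $\mathcal U$. The function equal to $0$ on this hull and $+\infty$ elsewhere satisfies (6) with $\tau=1$. ∎

### 3.2 Converse theorems

Define
$$\gamma=\frac{3-3\alpha+\alpha^2}{1-3\alpha+\alpha^2}.$$
Then $\gamma=3+O(\alpha)$ and $\gamma\le19$. For $\alpha=0.05$, we have $1+\gamma<4.35$.

**Theorem 2.** *Let Assumption 1 hold and $\alpha\in(0,1/3]$.*

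*I. If $\mathbb W$ is a zonotope, then $\rho_{\rm lin}\le(1+\gamma)\,\rho_{\rm cvx}$.*

*II. For general $\mathbb W$, $\rho_{\rm lin}\le(58+12\ln n)\,\rho_{\rm cvx}$.*

*III. If $\mathbb W$ is a zonotope and $1\le R\le\alpha^{-k/(k+1)}$ for an integer $k\ge1$, then*
$$\rho_R\le(2k+3)\sqrt{2R+4}\ \rho_{\rm cvx}.$$

Parts I and II rest on the following property of linear loops.

**Theorem 3.** *Let Assumption 1 hold, let $\alpha\in(0,1/3]$, and let $\mathbb W$ be a zonotope. Suppose a stable LTI controller guarantees (3). Then, for every admissible disturbance sequence, every $T\ge1$ and every $\lambda>1$,*
$$\frac1T\sum_{t=1}^T(\|x_t\|-1)_+\le\gamma\alpha,\qquad \frac1T\,\#\{1\le t\le T:\|x_t\|\ge\lambda\}\le\frac{C\alpha}{\lambda^2},$$
*where $C$ is an absolute constant.*

The proofs use three lemmas. The first reduces the construction of $S$ to finite horizons. For $\tau<1$, set $S_0=0$ and
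$$S_{q+1}(x)=\Big(\min_{u\in\mathcal U}\max_{w\in\rho\mathbb W}(S_q+\ell_\tau)(Ax+Bu+w)-\alpha\Big)_+.\tag{7}$$

**Lemma 4.** *Suppose that for each $T$ some controller, possibly depending on $T$, guarantees $\sum_{t=1}^T\ell_\tau(x_t)\le\alpha T$ from $x_0=0$. Then $S=\sup_qS_q$ is a storage function. If $\mathbb W=M[-1,1]^d$, it suffices to consider $w_t=\rho M\xi_t$ with $\xi_t\in\{\pm1\}^d$, and the controller may observe the past $\xi_t$.*

*Proof.* By induction, the $S_q$ are finite, convex, even and nondecreasing in $q$. Suppose $\delta:=S_q(0)>0$ for some $q$. Convexity and evenness give $S_q\ge\delta$ everywhere.

Start at any time $s$, from any state. The inequality
$$\sum_{i=1}^j(\ell_\tau(x_{s+i})-\alpha)+S_{q-j}(x_{s+j})\ge\delta$$
holds at $j=0$. While $S_{q-j}(x_{s+j})>0$, a maximizing disturbance in (7) preserves it, whatever the input. For a zonotope, convexity allows the maximizer to be a vertex of the cube. Stop when $S_{q-j}(x_{s+j})=0$. This gives a run of at most $q$ steps on which $\ell_\tau-\alpha$ sums to at least $\delta$.

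Take $T=Nq$, and start such runs consecutively while at least $q$ steps remain. At least $N$ runs are completed, so
$$\sum_{t=1}^T(\ell_\tau(x_t)-\alpha)\ge N\delta-\alpha q.$$
For large $N$ this contradicts the hypothesis. Hence $S(0)=0$.

As a supremum of continuous convex functions, $S$ is convex and lower semicontinuous. If $S(x)<\infty$, the sets
$$\{u\in\mathcal U:\max_{w\in\rho\mathbb W}(S_q+\ell_\tau)(Ax+Bu+w)\le S(x)+\alpha\}$$
are nonempty, compact and decreasing in $q$. Any point of their intersection proves (6). ∎

The second lemma connects individual sequences with stationary processes. Fix a stable loop (5). For a two-sided stationary process $w$, let $y=\sum_{i\ge1}G_iw_{-i}$ be its steady-state response.

**Lemma 5.** *(a) If the loop guarantees (3), then $\Pr(\|y\|>1)\le\alpha$ for every stationary process in $\rho\mathbb W$.*

*(b) For every closed-loop trajectory $x_1,\dots,x_T$ there is a stationary process in $\rho\mathbb W$ such that, for all $\lambda>0$,*
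$$\frac1T\sum_{t=1}^T(\|x_t\|-1)_+\le\mathbb E(\|y\|-1)_+,\qquad\frac1T\#\{t:\|x_t\|\ge\lambda\}\le2\Pr(\|y\|\ge\lambda).$$

*Proof.* (a) Drive the loop by the process from time $0$. The difference between $x_t$ and $\sum_{i\ge1}G_iw_{t-i}$ tends to zero uniformly. Hence $\Pr(\|y\|>1+\delta)\le\mathbb Ev_t$ for each $\delta>0$ and all large $t$. The reverse Fatou lemma and (3) give
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb Ev_t\le\alpha.\tag{8}$$
Let $\delta\downarrow0$.

(b) Repeat the block $(w_0,\dots,w_{T-1})$ in both directions, multiplying each repetition by an independent fair sign. Shift the result so that a block starts at time $-j$, with $j$ uniform on $\{1,\dots,T\}$. This process is stationary, and $y=\varepsilon x_j+z$ with $\varepsilon$ independent of $(j,z)$.

Every convex even function $f$ satisfies $f(x_j+z)+f(-x_j+z)\ge2f(x_j)$. Taking $f=(\|\cdot\|-1)_+$ gives the first claim. Taking $f=\|\cdot\|$ shows that $\|y\|\ge\|x_j\|$ for at least one value of $\varepsilon$, which gives the second. ∎

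The third lemma is the amplification step. Let $\mathcal P$ be a class of stationary processes with uniformly bounded first moments, and define
$$\Psi(r)=\sup_{w\in\mathcal P}\mathbb E(\|y\|-r)_+<\infty.$$
For $c\in(0,1]$, call $\mathcal P$ *$(m,c)$-combinable* if the following holds. Given independent copies $w^1,\dots,w^m$ of any member, and fair signs $\varepsilon_1,\dots,\varepsilon_m$ independent of them, one can construct $w^*\in\mathcal P$ with
$$\mathbb E[\varepsilon_iw_t^*\mid w^1,\dots,w^m]=c\,w_t^i\quad\text{for all }i,t.\tag{9}$$

**Lemma 6.** *Let $\mathcal P$ be $(m,c)$-combinable, with $\Pr(\|y\|>1)\le\alpha$ for all its members. Then the responses $y^1,\dots,y^m$ to independent copies of any member satisfy*
$$\mathbb E\big(c\max_i\|y^i\|-1\big)_+\le\Psi(1).\tag{10}$$
*If $s:=\sum_{i=0}^{m-1}(1-\alpha)^i>1/c$, then*
$$\Psi(1)\le\frac{s(1-c)}{cs-1}\,\alpha.$$

*Proof.* Let $y^*$ be the response to $w^*$. By linearity, (9) gives $\mathbb E[\varepsilon_iy^*\mid w^1,\dots,w^m]=cy^i$. Therefore
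$$\mathbb E\big[\|y^*\|\mid w^1,\dots,w^m\big]\ge c\max_i\|y^i\|,$$
and Jensen's inequality gives (10).

The variables $Y_i=(\|y^i\|-1/c)_+$ are independent, and each vanishes with probability at least $1-\alpha$. Their maximum is at least the first nonzero one, so $\mathbb E\max_iY_i\ge s\,\mathbb EY_1$. Thus (10) yields $\Psi(1)\ge cs\,\Psi(1/c)$.

On the other hand,
$$(\|y\|-1)_+\le(\|y\|-1/c)_++(1/c-1)\mathbf 1\{\|y\|>1\},$$
so $\Psi(1/c)\ge\Psi(1)-(1/c-1)\alpha$. Combining the two inequalities proves the claim. ∎

We now prove the theorems. In each proof we fix a feasible scale and absorb it into $\mathbb W$, so that $\rho=1$.

*Proof of Theorem 3.* Let $\mathcal P$ contain all stationary processes in $\mathbb W=M[-1,1]^d$. We first show that it is $(m,c_m)$-combinable for every odd $m$.

Write $w_t^i=M\xi_t^i$, where $\xi_t^i$ is the preimage in the cube of least Euclidean norm. Round all entries independently to signs $\zeta_t^i$ with conditional mean $\xi_t^i$, and set
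$$w_t^*=M\operatorname{Maj}(\varepsilon_1\zeta_t^1,\dots,\varepsilon_m\zeta_t^m).$$
This process is stationary and lies in $\mathbb W$. By (1), averaging $\varepsilon_iw_t^*$ over the signs gives $c_mM\zeta_t^i$. Averaging over the rounding then gives (9).

By Lemma 5(a), Lemma 6 applies. With $m=3$, $c=1/2$ and $s=3-3\alpha+\alpha^2>2$, it gives
$$\Psi(1)\le\gamma\alpha.\tag{11}$$

Next let $p=\Pr(\|y\|\ge\lambda)$ for a member of $\mathcal P$. For $\lambda\ge30$, take the largest odd $m\le\lambda^2/800$. Then $m\ge\lambda^2/2400$ and $c_m\lambda\ge20$. By (10) and (11),
$$19\big(1-(1-p)^m\big)\le19\alpha,$$
so $mp\le-\ln(1-\alpha)\le3\alpha/2$. For $1<\lambda<30$ we have $p\le\alpha$. In both cases,
$$\Pr(\|y\|\ge\lambda)\le3600\,\alpha/\lambda^2.\tag{12}$$
Lemma 5(b) transfers (11) and (12) to every trajectory. ∎

*Proof of Theorem 2.I and 2.II.* Fix a stable LTI controller that guarantees (3), and let $\mathcal P$ contain all stationary processes in $\mathbb W$. Suppose $\Psi(1)\le\Gamma\alpha$, and set $\tau=1/(1+\Gamma)$.

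Scaling the disturbances by $\tau$ scales the states and inputs by $\tau$, so the inputs stay in $\mathcal U$. Moreover, $\ell_\tau(\tau x)=(\|x\|-1)_+/\Gamma$. By Lemma 5(b), the hypothesis of Lemma 4 holds at scale $\tau$. Hence $\rho_{\rm cvx}\ge1/(1+\Gamma)$, and (11) proves I.

For II, choose a basis $a_i\in\mathbb W$ of the span of $\mathbb W$ with maximal absolute determinant. By Cramer's rule, $\mathbb W\subseteq\sum_i[-a_i,a_i]$. The zonotope $Z=\frac1n\sum_i[-a_i,a_i]$ therefore satisfies $Z\subseteq\mathbb W\subseteq nZ$. Applying (12) to $Z$ and the process $w/n$ gives
$$\Pr(\|y\|\ge\lambda)\le3600\,\alpha n^2/\lambda^2\qquad(\lambda>n).$$

For any integer $m\ge1$, the process $\frac1m\sum_i\varepsilon_iw^i$ belongs to $\mathcal P$. If some $\|y^i\|>m$, its response lies outside $\mathcal X$ for at least one value of $\varepsilon_i$. Thus $p_m=\Pr(\|y\|>m)$ satisfies $1-(1-p_m)^m\le2\alpha$, and so $mp_m\le-\ln(1-2\alpha)\le6\alpha$. With $N=3600n^2$,
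$$\mathbb E(\|y\|-1)_+\le\sum_{m=1}^N\frac{6\alpha}m+\int_N^\infty\frac{N\alpha}{\lambda^2}\,d\lambda\le(57+12\ln n)\,\alpha.$$
This proves II. ∎

For a nonlinear controller, the response to a majority vote is not determined by the responses to its components. We therefore construct a new controller by averaging the given one over the other voters.

*Proof of Theorem 2.III.* Fix a controller that guarantees (3) and $\|x_t\|\le R$ for $t\ge1$. Choose an odd $m\in[R,R+2)$ and a horizon $T$. Let $P$ be a distribution of full support on $\Omega=(\{\pm1\}^d)^T$ with $P(\omega)=P(-\omega)$.

*Step 1: the averaged controller.* Let $\xi^1,\dots,\xi^m$ be independent two-sided sequences. Each consists of independent blocks of law $P$, with a uniformly random phase. Drive the closed loop by
$$w_t=M\operatorname{Maj}(\xi_t^1,\dots,\xi_t^m).$$
Let $\mathbb E_{s,\omega}$ denote expectation given that a block of $\xi^1$ starts at time $s$ and equals $\omega=(\omega_0,\dots,\omega_{T-1})$. For an integer $N$, define
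$$\bar x_j(\omega)=\frac1N\sum_{s=0}^{N-1}\mathbb E_{s,\omega}\,x_{s+j},$$
and define $\bar u_j(\omega)$ and $\bar v_j(\omega)$ in the same way.

Under this conditioning, the law of the other blocks and sequences does not depend on $\omega$. Hence $\bar x_0$ is constant, and $\bar u_j\in\mathcal U$ depends only on $\omega_0,\dots,\omega_{j-1}$. At each time and coordinate, the other voters are independent fair signs. By (1) and $\|x_t\|\le1+Rv_t$, for $0\le j<T$,
$$\bar x_{j+1}=A\bar x_j+B\bar u_j+c_mM\omega_j,\qquad\|\bar x_{j+1}\|\le1+R\bar v_{j+1}.\tag{13}$$

*Step 2: one voter has little influence on the violations.* Write $Z_t^i=(j,\omega)$ if the block of $\xi^i$ containing time $t-1$ starts at $t-j$ and equals $\omega$. For each $t$, the variables $Z_t^1,\dots,Z_t^m$ are independent. Their common law $\nu$ is the product of the uniform law on $\{1,\dots,T\}$ and $P$.

For $\phi_1,\dots,\phi_m\in[0,1]$,
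$$\sum_i\phi_i\le k+\sum_{|I|=k+1}\prod_{i\in I}\phi_i.\tag{14}$$
Indeed, both sides are affine in each $\phi_i$, and at a vertex with $l$ ones the inequality reads $l\le k+\binom l{k+1}$.

Let $\phi(j,\omega)\in[0,1]$ satisfy $\mathbb E_\nu\phi\le\alpha$. The event defining $\mathbb E_{s,\omega}$ equals $\{Z^1_{s+j}=(j,\omega)\}$ for each $j\in\{1,\dots,T\}$. Using this, the symmetry among the voters, and (14),
$$\mathbb E_\nu[\bar v\phi]\le\frac1N\sum_{t=1}^{N+T}\mathbb E\big[v_t\phi(Z_t^1)\big]\le\frac1{mN}\sum_{t=1}^{N+T}\Big(k\,\mathbb Ev_t+\binom m{k+1}\alpha^{k+1}\Big).$$
Since $m-1<2R$ and $(k+1)!\ge2^k$,
$$\frac1m\binom m{k+1}\alpha^k<(R\alpha)^k\le\frac1R.$$
Also $k/m\le k/R$, and (8) holds for any controller that guarantees (3). Put $\beta=(k+1)/R$. For large $N$, we obtain $\mathbb E_\nu[\bar v\phi]\le\alpha\beta$ for all such $\phi$.

It follows that $\nu(\bar v>\beta)<\alpha$. Otherwise $\phi=\alpha\mathbf 1\{\bar v>\beta\}/\nu(\bar v>\beta)$ would violate this bound. We may therefore take $\phi=\mathbf 1\{\bar v>\beta\}$, which gives $\mathbb E_\nu(\bar v-\beta)_+\le\alpha\beta$. By (13),
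$$\mathbb E_\nu\big(\|\bar x\|-(k+2)\big)_+\le(k+1)\alpha.\tag{15}$$

*Step 3: from averages to all sequences.* Set $L=2k+3$ and $\tau=(k+2)/L$, so that $\ell_\tau(x/L)=(\|x\|-k-2)_+/(k+1)$. Define
$$\tilde u_j(\omega)=\frac{\bar u_j(\omega)-\bar u_j(-\omega)}{2L}.$$
This policy is causal, odd in $\omega$, and takes values in $\mathcal U$. From the origin, under the disturbances $(c_m/L)M\omega_j$, it produces the states $\tilde x_j=(\bar x_j(\omega)-\bar x_j(-\omega))/(2L)$. Convexity, symmetry and (15) give
$$\mathbb E_P\sum_{j=1}^T\ell_\tau(\tilde x_j)\le\alpha T.$$

The odd causal policies with values in $\mathcal U$ form a compact convex set, on which the total loss is continuous and convex. The minimal expected loss over this set is thus at most $\alpha T$ for every symmetric $P$ of full support. By continuity, this extends to every symmetric $P$. It extends to every $P$ because the loss of an odd policy is even in $\omega$.

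The minimax theorem for continuous convex–concave functions on compact convex sets (Sion, 1958) now gives one policy with total loss at most $\alpha T$ for all $\omega\in\Omega$. Since $T$ was arbitrary, Lemma 4 and (1) yield
$$\rho_{\rm cvx}\ge\frac{c_m}L\ge\frac1{(2k+3)\sqrt{2R+4}}.\qquad∎$$

**Remark 1.** For a given $\tau<1$, the recursion (7) converges to a storage function whenever one exists, since summing (6) gives the hypothesis of Lemma 4. For polyhedral sets, each step is a polyhedral pre-set computation in dimension $n+1$. As with maximal RCI sets, we claim neither finite termination nor polynomial complexity.

### 3.3 Disturbances described by quantile bounds

The conformal calibration in DAD-MPC estimates quantiles of each disturbance coordinate, and gives no information about dependence. We now take such quantile bounds as the only information, and drop boundedness.

Let $Q_1,\dots,Q_d:(0,1]\to(0,\infty)$ be nonincreasing. Assume that, for some $K\ge1$ and $\theta\in(1/2,1)$,
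$$Q_j(\delta/r)\le Kr^\theta Q_j(\delta)\qquad(r\ge1,\ 0<\delta\le1).\tag{16}$$
This covers the usual Gaussian and exponential tail bounds, and polynomial tails of index greater than one. Let $\mathcal P_Q$ contain all processes $w_t=M\xi_t$ with $\xi$ stationary and $\Pr(|\xi_t(j)|>Q_j(\delta))\le\delta$ for all $j,\delta$. No input constraint is imposed here.

**Theorem 7.** *Under (16), there are $\bar\alpha,\Gamma>0$ depending only on $K$ and $\theta$ such that, for $\alpha\le\bar\alpha$ and every stable loop (5),*
$$\sup_{\mathcal P_Q}\Pr(y\notin\mathcal X)\le\alpha\quad\Longrightarrow\quad\sup_{\mathcal P_Q}\mathbb E(\|y\|-1)_+\le\Gamma\alpha.$$
*Consequently, the convex condition $\sup_{\mathcal P_Q}\mathbb E\,\ell_\tau(\tau y)\le\alpha$ holds with $\tau=1/(1+\Gamma)$.*

*Proof.* First moments are uniformly bounded, since $\int_0^1Q_j\le KQ_j(1)/(1-\theta)$.

Let each entry of a random vector $a\in\mathbb R^m$ satisfy the quantile bound $Q=Q_j$, and set $L^2=1+8K^2/(2\theta-1)$. We claim that
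$$\Pr\big(|a|_2>Lm^\theta Q(\delta)\big)\le\delta.\tag{17}$$
With probability at least $1-\delta/2$, no entry exceeds $Q(\frac\delta{2m})$ in magnitude. Entries of magnitude at most $Q(\delta)$ contribute at most $m^{2\theta}Q(\delta)^2$ to $|a|_2^2$. By (16), the expected contribution of the entries between these two levels is at most
$$m\delta K^2Q(\delta)^2\int_0^1\min\{r^{-2\theta},(2m)^{2\theta}\}\,dr\le\frac\delta2\cdot\frac{8K^2m^{2\theta}Q(\delta)^2}{2\theta-1}.$$
Markov's inequality proves (17).

In place of the majority, we use the complex product of Salem and Zygmund (1947):
$$\Phi(a,\varepsilon)=|a|_2\operatorname{Im}\prod_{i=1}^m\Big(1+\sqrt{-1}\,\frac{\varepsilon_ia_i}{|a|_2}\Big),\qquad\Phi(0,\varepsilon)=0.$$
Expanding the product gives $\mathbb E[\varepsilon_i\Phi(a,\varepsilon)]=a_i$ for fixed $a$. The product has modulus at most $\exp(1/2)$, so $|\Phi|\le2|a|_2$.

With $c=1/(2Lm^\theta)$, set
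$$\xi_t^*(j)=c\,\Phi\big((\xi_t^1(j),\dots,\xi_t^m(j)),\varepsilon\big).$$
By (17), $M\xi^*\in\mathcal P_Q$, so $\mathcal P_Q$ is $(m,c)$-combinable. Choose $m$ with $m^{1-\theta}\ge8L$, and let $\bar\alpha=1/m$. In Lemma 6 we then have $s\ge m/2$ and $cs\ge2$, which gives the claim with $\Gamma=2/c$. ∎

**Remark 2.** The result fails at $\theta=1$. For $Q(\delta)=1/\delta$, the scalar response $y=\alpha\xi_{-1}$ satisfies $\Pr(|y|>1)\le\alpha$, but $\mathbb E|y|$ can be infinite.

## 4. Analytical Validation

This section shows that invariance can be arbitrarily conservative and that the orders in Theorem 2 are exact. The rate $\alpha$ is fixed.

We use two facts. First, if a storage function exists, summing (6) gives a controller that guarantees, from $x_0=0$,
$$\sum_{t=1}^T\ell_\tau(x_t)\le\alpha T\quad\text{for all }T.\tag{18}$$
Second, for every power of two $N$ there is $h\in\{\pm1\}^N$ with $|\sum_ih_iz^i|\le\sqrt{2N}$ on the unit circle (Rudin, 1959). By Parseval's identity, if $|\xi_t|\le\rho$ and $\xi_t=0$ for $t<0$, then
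$$\sum_{t=1}^T\Big(\sum_{i=1}^Nh_i\xi_{t-i}\Big)^2\le2N\rho^2T.\tag{19}$$

### 4.1 Comparison with robust invariance

Let $B=0$, and let $x_t=(\xi_{t-1},\dots,\xi_{t-N})$ store a scalar disturbance $|\xi_t|\le\rho$. Take $\|x\|=|h^\top x|$. The peak value is $\rho N$, so $\rho_{\rm inv}=1/N$.

Since $\ell_{1/2}(x)\le\|x\|^2$, Lemma 4 and (19) give a storage function at $\rho=\sqrt{\alpha/(2N)}$. Hence
$$\rho_{\rm cvx}/\rho_{\rm inv}\ge\sqrt{\alpha N/2},$$
which is unbounded in $N$. At this scale, a periodic disturbance attains $\lambda=\sqrt{\alpha N/2}$ with frequency at least $1/N=\alpha/(2\lambda^2)$. The exponent $2$ in Theorem 3 is therefore optimal.

### 4.2 Linear controllers and the shape of the disturbance set

Let $n\ge2$ be a power of two, $\Pi$ the cyclic shift on $\mathbb R^n$, and $a=1-n^{-3}$. For $p\in\{1,2\}$, consider
$$x_{t+1}=a\Pi x_t+w_t,\qquad\mathbb W=(1-a)\mathbb W_p,\qquad\|x\|=\max_j(\alpha n/j)^{1/p}|x(j)|.$$
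Here $\mathbb W_1$ is the unit ball of $|\cdot|_1$, and $\mathbb W_2=\frac1nH[-1,1]^n$ for a Hadamard matrix $H$. Each $\mathbb W_p$ contains the coordinate vectors $e_j$ and lies in the unit ball of $|\cdot|_p$.

From $x_0=0$ we have $|x_t|_p\le\rho$, and for $0\le i<n$,
$$|x_{t+i}-\Pi^ix_t|_p\le2\rho(1-a^i)\le2\rho/n^2.$$
Put $z(s)=|x_t(s)|+2\rho/n^2$. During these $n$ steps, entry $s$ visits each position $j$ once, and can cause a violation only if $j<\alpha n\,z(s)^p$. There are thus at most $\alpha n|z|_p^p$ violations. Since $|z|_p\le\rho(1+2/n)$, we get $\rho_{\rm lin}\ge(1+2/n)^{-1}$.

The disturbance $w_t=\rho(1-a)\Pi^{t+1}e_1$ gives $x_t=\rho(1-a^t)\Pi^te_1$. Let $J=\lceil\alpha n\rceil$. Suppose the mean of $\rho(\alpha n/j)^{1/p}$ over $j\le J$ exceeds $1$. By Jensen's inequality, the loss in every late period then exceeds $J\ge\alpha n$ by a fixed amount, contradicting (18). Hence
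$$\frac1{\rho_{\rm cvx}}\ge\frac1J\sum_{j=1}^J\Big(\frac{\alpha n}j\Big)^{1/p}.$$
As $n\to\infty$, the right side tends to $2$ for $p=2$ and equals $(1+o(1))\ln n$ for $p=1$. The factor in Theorem 2.I therefore cannot be below $2$, and the order in Theorem 2.II is exact.

### 4.3 Nonlinear controllers

Let $R\ge2$, and choose a power of two $N\in[R/\alpha,2R/\alpha)$. Set $D=\sqrt{\alpha N/2}\in[\sqrt{R/2},\sqrt R)$, $J=\lfloor D\rfloor$ and $\mathcal U=[-R,R]^J$. A scalar disturbance $|\xi_t|\le\rho$ creates a demand $z_t$, and the input leaves a residual $r_t$:
$$z_t=\frac DN\sum_{i=1}^Nh_i\xi_{t-i},\qquad r_t=z_t-\frac1R\sum_{j=1}^Ju_t(j).$$
The state stores the last $N$ values of $\xi$, $r$ and $u$, so the system has the form (2). Define
$$\|x_t\|=\max\big\{|r_{t-1}|,\dots,|r_{t-N}|,\ |u_{t-1}(1)|,\dots,|u_{t-J}(J)|\big\}.$$

For $\rho=1$ and $x_0=0$, apply $u_t(j)=R\operatorname{sign}z_t$ for $j\le\lfloor|z_t|\rfloor$ and $u_t(j)=0$ otherwise. Then $|r_t|<1$ and $\|x_t\|\le R$. By (19), the number of violations up to time $T$ is at most
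$$\sum_{t<T}\lfloor|z_t|\rfloor\le\sum_{t<T}z_t^2\le\alpha T.$$
Thus $\rho_R\ge1$.

Now suppose a storage function exists at scale $\rho$. Apply a periodic disturbance with $z_t=\rho D$ at $t=N,2N,\dots$, and consider the $N$ steps after such a time. If $|r_t|>1$, their total loss is at least $N$. Otherwise $\sum_j|u_t(j)|\ge R(\rho D-1)$, and since $\ell_\tau(x)\ge\|x\|-1$, their total loss is at least $R(\rho D-1)-D$.

By (18), the smaller of these two bounds is at most $\alpha N=2D^2<N$. Therefore
$$\rho\le\frac1D+\frac{2D}R+\frac1R\le\frac4{\sqrt R}.$$
Hence $\rho_R\ge\frac14\sqrt R\,\rho_{\rm cvx}$, and the order in Theorem 2.III is exact for each fixed $k$. In particular, no constant-factor converse holds against all nonlinear controllers.

## 5. Conclusion

A convex storage function lets DAD-MPC guarantee average violation bounds for systems with no invariant subset of the constraints. Under symmetric constraints and $\alpha\le1/3$, we determined the order of its conservatism. Against stable LTI controllers, it is a universal constant for zonotopic disturbances and logarithmic in the dimension for general symmetric sets. Against arbitrary controllers with excursions bounded by $R\le\alpha^{-1+\epsilon}$, it is $\sqrt R$ for zonotopic disturbances.

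The best constant, which lies between $2$ and $4$ as $\alpha\to0$, remains open. Larger excursions, asymmetric constraints and closed-loop costs are not treated here.
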